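# Characterizing Termination of Logic Programs for Non-Floundering Queries over Regular Types of Infinite Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, De Schreye and Voets characterized the infinite SLDNF-derivations of a general logic program for non-floundering queries whose inputs range over all finite ground terms. We extend their theorem to non-floundering queries whose inputs range over arbitrary regular types of finite and infinite terms, such as streams, fair streams and streams of finite data. Their prohibition of infinite chains of substitutions becomes a parity condition on these chains. We then determine how far this condition can be simplified. For a fixed nonempty type, termination is $\Sigma^0_1$-complete if the type is topologically closed, $\Pi^0_2$-complete if it is a non-closed countable union of closed sets, and $\Pi^1_1$-hard otherwise. For deterministic types, the last case divides into a $\Pi^1_1$-complete and a $\Pi^1_2$-complete case. It follows that termination can be predicted correctly in the limit exactly for the closed types. We also give a negative answer to the convergence problem left open by Shen, De Schreye and Voets. When negative subgoals may contain inputs, we prove a similar complexity trichotomy, governed by the cardinality of the type.

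## 1 Introduction

Termination of a logic program is usually studied for a class of queries. The most familiar classes are given by moded queries, in which an *input mode* represents any finite ground term. Shen et al. (2009) showed that the infinitely many SLDNF-trees of a non-floundering moded query can be replaced by one symbolic tree. Their main theorem says that some instance of the query fails to terminate exactly when this tree has an infinite derivation that (i) contains an infinite sequence of loop goals and (ii) contains no infinite chain of substitutions $I/f_1(\ldots Y_1\ldots),\ Y_1/f_2(\ldots Y_2\ldots),\ldots$ for an input variable $I$. On this theorem they built an algorithm that predicts termination. They asked whether its prediction for a terminating moded query becomes correct when its repetition parameter is large enough, and they named typed queries as a subject for further work.

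Condition (ii) depends on the inputs being finite. Logic programs can also be run on infinite terms (Colmerauer 1982), and it is natural to ask whether a program stops on every stream, on every stream in which some event recurs, or on every stream of finite messages. For such questions, condition (ii) can in general be neither kept nor dropped. Some infinite chains describe legal inputs and others do not.

We give a characterization for all *regular types*, that is, all sets of finite and infinite terms accepted by parity tree automata. As in the original theorem, the query is assumed not to flounder in the symbolic tree. The idea is to attach automaton states to the input variables of a derivation and to require every infinite chain to satisfy the parity condition. Unification may merge input variables or make them cyclic, so a variable may have to carry several states. The result is Theorem 4.3. The theorem of Shen et al. is its special case for an automaton with one state.

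The next question is whether a simpler condition would do. We show that this is settled by decidable topological properties of the type. For closed types no condition on chains is needed. For countable unions of closed sets, called $F_\sigma$ sets, a finite-chain condition like (ii) suffices. For every other type, no criterion of the original form is exact. Table 1 lists the complexity results behind these statements (Theorem 6.3). A *split* is a pattern of loops in a deterministic automaton, defined in Section 6.

| Nonempty input type | Example | Termination |
|---|---|---|
| closed | bit streams | $\Sigma^0_1$-complete |
| $F_\sigma$, not closed | finite numerals | $\Pi^0_2$-complete |
| not $F_\sigma$ | the two rows below | $\Pi^1_1$-hard, in $\Pi^1_2$ |
| not $F_\sigma$, deterministic, no split | streams of finite numerals | $\Pi^1_1$-complete |
| not $F_\sigma$, deterministic, with a split | binary trees with finitely many $b$'s on each path | $\Pi^1_2$-complete |

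*Table 1. Termination for non-floundering queries of a fixed regular type.*

As a consequence, a predictor whose answers converge to the truth exists exactly for closed types. None exists for ordinary moded queries. We also exhibit a terminating three-clause program on which the algorithm of Shen et al. is wrong for every repetition number. Finally, we show that the non-floundering assumption matters. If negative subgoals may contain inputs, then termination is $\Sigma^0_1$-complete, $\Pi^0_2$-complete or $\Pi^1_1$-hard according as the nonempty type is finite, countably infinite or uncountable (Theorem 7.1).

Section 2 fixes notation, and Section 3 recalls the characterization for finite inputs. Section 4 proves the characterization for typed queries, and Section 5 simplifies it where possible. Section 6 establishes the complexity results and applies them to prediction. Section 7 treats inputs in negative subgoals. Related work is discussed in Section 8, and Section 9 closes the paper.

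## 2 Preliminaries

We follow Lloyd (1987) for the basic notions of logic programming. A *general* program may have negative literals in clause bodies, and a *definite* program has none. The left-most subgoal is always selected.

We use the *generalized SLDNF-trees* of Shen et al. (2003). The top tree contains all resolvents of each of its nodes. When a ground literal $\neg A$ is selected, a *negation arc* leads to a subsidiary tree for $A$, which is developed depth-first and abandoned at its first success. The node has a child with $\neg A$ removed exactly when this development fails finitely. A *derivation* is a path from the root, possibly through negation arcs. The whole tree is finitely branching, so it is infinite exactly when it has an infinite derivation.

**Terms and types.** Fix a finite nonempty signature $\Sigma$ for the inputs. Programs may use further symbols. Let $\mathcal T$ be the set of finite and infinite ground terms over $\Sigma$. We write $t|_u$ for the subterm at position $u$, and $t{\restriction}n$ for the *prefix* formed by the symbols at positions of length less than $n$. A term is *rational* if it has finitely many distinct subterms. The sets of terms with a given prefix generate a compact topology on $\mathcal T$. A map $g:\{0,1\}^\omega\to\mathcal T$ is *computable* if every prefix of $g(x)$ can be computed from finitely many bits of $x$. Such a map is continuous.

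An *automaton* has finitely many states, transitions $q\to f(q_1,\ldots,q_k)$ with $f\in\Sigma$ of arity $k\ge0$, and a natural-number *priority* for each state. A *run* on $t$ labels its positions with states in accordance with the transitions. An infinite sequence of states satisfies the *parity condition* if the largest priority occurring infinitely often is even. A run is *accepting* if all its infinite paths satisfy this condition. We write $L(q)$ for the set of terms with an accepting run from $q$, and call such a set a (regular) *type*. An automaton is *deterministic* if it has at most one transition for each $q$ and $f$. It is a *safety* automaton if all priorities are $0$.

We use three standard facts.

* **(F1)** The types are effectively the sets definable in monadic second-order logic. They are effectively closed under Boolean operations and projection, their emptiness is decidable, and a rational member of a nonempty type can be computed (Rabin 1969; see Thomas 1997).
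* **(F2)** In a parity game with finitely many priorities, on any arena, each player has one positional strategy that wins from all of that player's winning positions (Emerson and Jutla 1991; Zielonka 1998). In a game on a finite arena with an $\omega$-regular winning condition, one player has a finite-memory winning strategy, and the winner and the strategy can be computed (Büchi and Landweber 1969).
* **(F3)** Safety automata accept closed sets. Deleting the states with empty language from an automaton and setting all priorities to $0$ gives a safety automaton for the closure of its language. Both statements follow from König's lemma.

**Equations.** A query is an atom $p(I_1,\ldots,I_m,T_1,\ldots,T_n)$, where the $T_j$ are finite terms and the $I_j$ are distinct *input variables* that do not occur in them. Instead of applying unifiers, we collect equations. Resolving an atom with a fresh copy of a clause adds the equations between its arguments and those of the head. Let $E_D$ be the set of equations of a finite or infinite derivation $D$. A *solution* assigns finite or infinite ground terms to the variables.

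Consider all subterms of the query and of the clause copies used in $D$. Take the least equivalence on them that contains $E_D$ and relates $s_i$ to $s_i'$ whenever it relates $f(s_1,\ldots,s_k)$ to $f(s_1',\ldots,s_k')$. If a class contains terms with different function symbols at the root, there is a *clash* and no solution.

Otherwise the classes are the vertices of a graph $\Gamma_D$. The class of $f(s_1,\ldots,s_k)$ has *label* $f$, and its successors are the classes of $s_1,\ldots,s_k$. A class containing only variables is *free*. Every solution is constant on classes. Conversely, every assignment of ground terms to the free vertices extends to exactly one solution, by unfolding the graph. The vertices reachable from $I_1,\ldots,I_m$ are the *input vertices*. For a node $N$, we write $E_N$ and $\Gamma_N$ for the equations and graph of the derivation ending at $N$.

The *occur check* rejects a step if it creates a cycle through a non-input vertex. All our results hold both with and without this check, and we fix either convention. A resolution step counts as one step even when it equates infinite terms.

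## 3 A Characterization of Infinite SLDNF-Derivations for Finite Inputs

We recall the notions behind the known characterization, adapting symbol strings to cyclic bindings.

**Definition 3.1.** The *symbol string* of the atom selected at $N$ is its predicate symbol followed by the labels met in a depth-first, left-to-right unfolding of its arguments in $\Gamma_N$. A free vertex, or a vertex already on the current path, contributes the letter $\mathcal X$ and is not unfolded. A goal $G'$ is a *loop goal* of an earlier goal $G$ if their selected subgoals are atoms with the same predicate symbol, the first is an ancestor of the second, and the symbol string of the first is a subsequence of that of the second.

Here the parent of a subgoal is the selected subgoal whose step introduced it. The following lemma and its argument are due to Shen et al. (2003).

**Lemma 3.1.** *Every infinite derivation $D$ satisfies*

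(i) *$D$ contains goals $G_{g_1},G_{g_2},\ldots$ such that each $G_{g_{j+1}}$ is a loop goal of $G_{g_j}$.*

*Proof.* The subgoals selected along $D$ form an infinite, finitely branching tree under the parent relation. By König's lemma this tree has an infinite branch. The child of a negative literal is an atom, so the branch contains infinitely many atoms with one predicate symbol. Their symbol strings are finite words over a finite alphabet. By Higman's lemma (Higman 1952), infinitely many of them form a sequence in which each word is a subsequence of the next. ∎

**Theorem 3.2** (Shen et al. 2009). *Let the inputs range over all finite ground terms, use the occur check, and build the generalized SLDNF-tree of the query with the $I_j$ left as variables. Assume that all negative subgoals selected in it are ground. Then some instance of the query has an infinite derivation if and only if this tree has an infinite derivation $D$ satisfying* (i) *and*

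(ii) *$D$ contains no infinite chain of substitutions $I_j/f_1(\ldots Y_1\ldots),\ Y_1/f_2(\ldots Y_2\ldots),\ldots$*

## 4 A Characterization of Infinite SLDNF-Derivations for Typed Queries

**Definition 4.1.** A *typed query* $Q_0$ is a query together with an automaton and a nonempty type $L_j=L(\iota_j)$ for each $I_j$. Put $\overline L=L_1\times\cdots\times L_m$.

For $\bar t\in\overline L$, let $GT_{\bar t}$ be the generalized SLDNF-tree in which a resolution step is allowed when the resulting equations have a solution with $\bar I=\bar t$ and pass the occur check, if it is used. In this tree a subgoal counts as ground if all free vertices reachable from it are input vertices. The *typed-query forest* $MF_{Q_0}$ consists of all these trees. The program *terminates for* $Q_0$ if $MF_{Q_0}$ has no infinite derivation.

For finite $\bar t$ and with the occur check, $GT_{\bar t}$ is the usual tree. Indeed, a solution with $\bar I=\bar t$ gives finite values to all input vertices, so it can be made finite everywhere exactly when no other vertex lies on a cycle.

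The forest may now contain uncountably many trees. We replace it by one finitely branching tree.

**Definition 4.2.** The *typed tree* $MT_{Q_0}$ is the generalized SLDNF-tree in which a resolution step is allowed when the resulting equations have a solution with $\bar I\in\overline L$ and pass the occur check, if it is used. The query is *non-floundering* if no free vertex is reachable from a negative subgoal selected in $MT_{Q_0}$. For a node $N$, put
$$\mathit{Inst}(N)=\{\bar t\in\mathcal T^m : E_N\text{ has a solution with }\bar I=\bar t\}.$$

**Lemma 4.1.** *Let $Q_0$ be non-floundering. The sets $\mathit{Inst}(N)$ are closed and decrease along derivations. For $\bar t\in\overline L$, the tree $GT_{\bar t}$ consists of the nodes $N$ of $MT_{Q_0}$ with $\bar t\in \mathit{Inst}(N)$.*

*Proof.* Trace the positions of each $t_j$ in $\Gamma_N$, starting at $I_j$. Then $\bar t\in\mathit{Inst}(N)$ exactly when every position that reaches a labelled vertex carries its label, and any two positions that reach the same free vertex carry equal subterms. A violation is visible in finite prefixes, so $\mathit{Inst}(N)$ is closed. The sets decrease because equations are only added.

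The last claim follows by induction along the top tree. For resolution steps it is immediate from the definitions. Suppose that $\neg A$ is selected at $N$. Each variable of $A$ has the same value in all solutions of $E_N$, and the equations added below the negation arc share no other variables with $E_N$. Their solvability together with $E_N$ and $\bar I=\bar t$ is therefore the same for all $\bar t\in\mathit{Inst}(N)$. The occur check does not depend on $\bar t$ either. Hence the subsidiary development and its outcome are the same in $MT_{Q_0}$ and in $GT_{\bar t}$, and $\mathit{Inst}$ is constant on it. ∎

Every finite derivation of $MT_{Q_0}$ belongs to some tree of the forest. An infinite one need not, and the next definition identifies those that do.

**Definition 4.3.** A *typing* of a clash-free derivation $D$ consists of

* a set $W$ of pairs $(v,q)$, with $v$ an input vertex of $\Gamma_D$ and $q$ a state, that contains every $(I_j,\iota_j)$; and
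* for each $(v,q)\in W$ in which $v$ has a label $f$ and successors $v_1,\ldots,v_k$, one chosen transition $q\to f(q_1,\ldots,q_k)$ with all $(v_i,q_i)\in W$.

A *chain* starts at some $(I_j,\iota_j)$ and repeatedly passes from $(v,q)$ to one of these pairs $(v_i,q_i)$. The typing is *accepting* if

(a) for each free input vertex $v$, the types $L(q)$ with $(v,q)\in W$ have a common member; and

(b) every infinite chain satisfies the parity condition.

A vertex may stand for infinitely many positions of the input, yet a typing gives it only one transition per state. The next lemma shows that nothing is lost by this restriction.

**Lemma 4.2.** *A finite or infinite clash-free derivation $D$ has an accepting typing if and only if $E_D$ has a solution with $\bar I\in\overline L$.*

*Proof.* ($\Longrightarrow$) Give each free input vertex a value provided by (a), and give the other free vertices arbitrary values. This determines a solution. Unfolding the chosen transitions from $(I_j,\iota_j)$ gives a run on the value of $I_j$, down to the free vertices. By (a), we can complete it there with accepting runs. An infinite path either enters one of these runs or follows an infinite chain. By (b), the completed run is accepting.

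($\Longleftarrow$) Fix such a solution, and consider a game on pairs $(v,q)$. If $v$ has label $f$, Eve chooses a transition $q\to f(q_1,\ldots,q_k)$, and Adam chooses one of the pairs $(v_i,q_i)$. A player who cannot move loses. If $v$ is free, the play stops, and Eve wins when the value of $v$ lies in $L(q)$. Eve wins an infinite play when it satisfies the parity condition.

Eve wins from $(I_j,\iota_j)$ by following an accepting run on the value of $I_j$. By (F2), one positional strategy wins from all these pairs. Let $W$ be the set of pairs reachable from them under this strategy, with the transitions that it chooses. The value of a free vertex witnesses (a). Every infinite chain is a play won by Eve, which gives (b). ∎

A finite derivation has finitely many typings. For each of them, (a) is decidable by (F1), and (b) is a property of the cycles of a finite graph. It is therefore decidable whether a resolution step is allowed in $MT_{Q_0}$.

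We now come to the main characterization.

**Theorem 4.3.** *Let $P$ be a general logic program and $Q_0$ a non-floundering typed query, with arbitrary regular types of finite and infinite terms. Then $MF_{Q_0}$ has an infinite derivation if and only if $MT_{Q_0}$ has an infinite derivation $D$ such that*

(i) *$D$ contains goals $G_{g_1},G_{g_2},\ldots$ such that each $G_{g_{j+1}}$ is a loop goal of $G_{g_j}$, and*

(ii′) *$D$ has an accepting typing.*

*Proof.* ($\Longrightarrow$) Let $D$, with nodes $N_0,N_1,\ldots$, be an infinite derivation of $GT_{\bar t}$. By Lemma 4.1 it is a derivation of $MT_{Q_0}$, and by Lemma 3.1 it satisfies (i). Consider the assignments of ground terms, over the finitely many symbols of $\Sigma$, $P$ and $Q_0$, to all variables of $D$. They form a compact product space. Those that solve $E_{N_n}$ and send $\bar I$ to $\bar t$ form a nonempty closed subset, which decreases with $n$. A point common to these subsets solves $E_D$. Lemma 4.2 gives (ii′).

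($\Longleftarrow$) A clash in $D$ would already occur in a finite prefix, so $D$ is clash-free. By Lemma 4.2, $E_D$ has a solution that sends $\bar I$ to some $\bar t\in\overline L$. Then $\bar t\in\mathit{Inst}(N)$ for every node $N$ of $D$. By Lemma 4.1, $D$ lies in $GT_{\bar t}$. ∎

To recover Theorem 3.2, use the occur check, and let $\Sigma$ consist of the symbols of the program and query, including a constant. Take one state $q$ of priority $1$ with all transitions $q\to f(q,\ldots,q)$. Then $L(q)$ is the set of finite terms, and $MT_{Q_0}$ is the tree of Theorem 3.2. Each derivation has exactly one typing, and (a) always holds. Condition (b) says that $\Gamma_D$ has no infinite path from an input variable. By König's lemma, both this and (ii) say that the instances of the $I_j$ along $D$ have bounded depth.

**Example 4.1.** Represent streams by two unary symbols $a$ and $b$. Take states $q_a$ and $q_b$ of priorities $1$ and $2$, with transitions $q\to a(q_a)$ and $q\to b(q_b)$ from both. They accept the *fair* streams, those with infinitely many $b$'s. Consider the query $w(I)$ of this type, and the programs
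$$
\begin{array}{lll}
P_1: & w(a(X))\leftarrow w(X). & w(b(X)).\\
P_2: & w(a(X))\leftarrow w(X). & w(b(X))\leftarrow w(X).
\end{array}
$$
The typed tree of $P_1$ has one infinite derivation. Its chain eventually stays in $q_a$ and violates (b), so $P_1$ terminates although the tree is infinite. Every infinite derivation of $P_2$ violates (ii). However, those that use the second clause infinitely often satisfy (ii′), so $P_2$ does not terminate.

## 5 Simplifying the Characterization

**Definition 5.1.** An automaton is *layered* if its priorities are $0$ and $1$ and transitions from states of priority $0$ lead only to states of priority $0$.

By König's lemma, an accepting run of a layered automaton has a finite top part of priority $1$, below which it is a run of a safety automaton. Fixing this top part and the states just below it defines a closed type. The accepted type is the union of these countably many closed types.

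The next lemma is a computable form of the characterization of the second Borel level by Cavallari et al. (2017), and the game with restarts is modelled on their approach. We give a proof because we need the map $g$ to be computable.

**Lemma 5.1.** *From an automaton for a type $L$ one can compute one of the following:*

1. *a layered automaton for $L$;*
2. *a computable map $g:\{0,1\}^\omega\to\mathcal T$ such that $g(x)\in L$ exactly when $x$ has infinitely many $1$'s.*

*The first alternative occurs if and only if $L$ is $F_\sigma$.*

*Proof.* The sequences with infinitely many $1$'s do not form an $F_\sigma$ set, by Baire's theorem. So the second alternative excludes that $L$ is $F_\sigma$, while the first implies it. It remains to produce one of the two.

Let $L=L(q_0)$ in the automaton $\mathcal A$. The *profile* of a term is $h(t)=\{q:t\in L(q)\}$. By (F1), the set $H$ of all profiles is computable. Call $\alpha\in H$ *bad* if $q_0\notin\alpha$. We have
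$$h(f(t_1,\ldots,t_k))=f^H(h(t_1),\ldots,h(t_k)),$$
where $f^H(\alpha_1,\ldots,\alpha_k)$ is the set of states $q$ that have a transition $q\to f(q_1,\ldots,q_k)$ with all $q_i\in\alpha_i$.

A *profiling* of $t$ is a map $\lambda$ from its positions to $H$ such that $\lambda(u)=f^H(\lambda(u1),\ldots,\lambda(uk))$ whenever $u$ carries $f$. The true profiles of the subterms form a profiling, but an infinite term may have others. By (F1), there is an automaton $\mathcal B$ with states $r_\alpha$ such that $L(r_\alpha)=h^{-1}(\alpha)$.

*The game.* Eve first chooses a bad $\alpha$, and play begins at $(q_0,\alpha,r_\alpha)$. A round from $(q,\alpha,r)$ has three moves.

1. Adam may *restart*, which replaces $r$ by $r_\alpha$.
2. Eve chooses a symbol $f$, transitions $q\to f(q_1,\ldots,q_k)$ of $\mathcal A$ and $r\to f(r_1,\ldots,r_k)$ of $\mathcal B$, and profiles with $f^H(\alpha_1,\ldots,\alpha_k)=\alpha$.
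3. Adam chooses $i$, and play continues from $(q_i,\alpha_i,r_i)$.

A player who cannot move loses. Eve wins a play with infinitely many restarts if its $\mathcal A$-states satisfy the parity condition. She wins any other infinite play if its $\mathcal B$-states do. By (F2), we can compute a finite-memory winning strategy for one of the players.

*Suppose that Eve wins.* Given $x$, let Adam restart in round $n$ exactly when $x_n=1$, counting from $0$. As his directions range over all possibilities, Eve's answers compute a term $g(x)$, a run of $\mathcal A$ on it, and a profiling $\lambda$ with a bad root. If $x$ has infinitely many $1$'s, the run is accepting, so $g(x)\in L$.

Otherwise let $n$ be the last round with a restart, or $0$ if there is none. Below each position $u$ of length $n$, Eve's $\mathcal B$-transitions form an accepting run from $r_{\lambda(u)}$. Thus $\lambda$ is the true profile at these positions and, by upward induction, at the root. Hence $g(x)\notin L$. This gives the second alternative.

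*Suppose that Adam wins, with strategy $\tau$.* A *checkpoint* is a game position together with a memory state that occurs, in a play following $\tau$, just before move 2 of round $0$ or of a round with a restart. There are finitely many checkpoints, and each has a position of the form $(q,\alpha,r_\alpha)$.

For such a checkpoint $c$, let $K_c$ be the set of terms $s$ that have a run $\rho$ from $q$, accepting or not, and a profiling $\lambda$ with root $\alpha$, such that:

> $(*)$ If play continues from $c$ according to $\tau$, and Eve copies her symbols, $\mathcal A$-transitions and profiles from $(s,\rho,\lambda)$, then Adam never restarts again, whatever $\mathcal B$-transitions she chooses.

A violation of $(*)$ is witnessed by a finite path, which a finite word automaton can recognize. So the triples satisfying $(*)$ form a closed regular set. Its projection $K_c$ is a type by (F1), and it is closed by compactness. Moreover,
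$$K_c\cap h^{-1}(\alpha)=\emptyset. \tag{1}$$
Indeed, if $s\in K_c$ had profile $\alpha$, Eve could take her $\mathcal B$-transitions from an accepting run on $s$ from $r_\alpha$. She would never be stuck, no further restart would occur, and she would defeat $\tau$.

By (F3), take one safety automaton $\mathcal S$ with a state accepting $K_c$ for each $c$. Let $z(s)$ be the set of its states that accept $s$.

*Claim. For each $t\in L$ there is $n\ge1$ such that $L$ contains every $t'$ with $t'{\restriction}n=t{\restriction}n$ and $z(t'|_u)\supseteq z(t|_u)$ for all positions $u$ of length $n$.*

Fix an accepting run $\rho$ on $t$. Say that $\lambda$ is *refuted at* $u$ if $t|_u\in K_c$ for some checkpoint $c$ with profile $\lambda(u)$. Suppose that a profiling $\lambda$ of $t$ with a bad root is refuted nowhere. Let Eve copy $(t,\rho,\lambda)$ against $\tau$. Whenever the play is at a checkpoint $c$ and a position $u$, we have $t|_u\notin K_c$. Thus $(*)$ fails for the triple below $u$, and she can choose $\mathcal B$-transitions that lead to another restart. The resulting play has infinitely many restarts and follows a path of $\rho$. Eve wins it, a contradiction.

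Now consider partial profilings, defined at the positions of length at most $n$ and satisfying the profiling equation at those of length less than $n$. By König's lemma, for some $n\ge1$ every such partial profiling with a bad root is refuted within its domain.

Let $t'$ be as in the claim for this $n$. Upward induction gives $z(t'|_u)\supseteq z(t|_u)$ for all $|u|\le n$. The true profiles of $t'$ form a partial profiling of $t$. If its root were bad, it would be refuted at some $u$ by some $c$. Then $t'|_u$ would lie in $K_c$ and have the profile of $c$, contrary to (1). This proves the claim.

*The layered automaton.* For each set $Z$ of states of $\mathcal S$, take a safety automaton, with initial state $p_Z$, for the intersection of their languages. Put $\widehat{p_Z}=h(L(p_Z))$, which is computable by (F1). Add a state $U$ of priority $1$ for each $U\subseteq H$, and put $\widehat U=U$. For states $p_i$ of these two kinds, add the transition $U\to f(p_1,\ldots,p_k)$ whenever
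$$f^H(\widehat{p_1}\times\cdots\times\widehat{p_k})\subseteq U.$$
The initial state $U_0$ is the set of profiles that are not bad.

Induction over the finite top part of an accepting run shows that a term accepted from $U$ has its profile in $U$. Hence $L(U_0)\subseteq L$.

Conversely, let $t\in L$ and take $n$ from the claim. Put $p_{z(t|_u)}$ at each position $u$ of length $n$, with an accepting run below it. Going upward, put at each shorter position the set $f^H(\widehat{p_1}\times\cdots\times\widehat{p_k})$ determined by its children. Since the subterms at depth $n$ can be varied independently, the set at the root consists of the profiles of the terms $t'$ in the claim. It is contained in $U_0$ and can be replaced by $U_0$. So $t\in L(U_0)$. ∎

**Theorem 5.2.** *It is decidable whether a type is closed and whether it is $F_\sigma$. Let $Q_0$ be a non-floundering typed query for a general program $P$.*

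1. *If all types of $Q_0$ are closed, then $P$ terminates for $Q_0$ if and only if $MT_{Q_0}$ is finite.*
2. *If all types of $Q_0$ are $F_\sigma$, one can compute an automaton for them for which condition* (b) *becomes: no infinite chain consists only of states of priority $1$.*

*Proof.* Decidability follows from (F1), (F3) and Lemma 5.1. For (1), a finite $MT_{Q_0}$ implies termination by Lemma 4.1. An infinite $MT_{Q_0}$ has an infinite derivation $N_0,N_1,\ldots$. The sets $\mathit{Inst}(N_n)\cap\overline L$ are nonempty, closed and decreasing, so they have a common member $\bar t$, and $GT_{\bar t}$ is infinite. For (2), use the layered automata of Lemma 5.1. A chain that reaches priority $0$ stays there and satisfies the parity condition. ∎

## 6 The Limits of Termination Prediction

For a nonempty type $L$, let $\mathrm{TERM}(L)$ be the problem whether a given general program terminates for a given non-floundering query whose inputs all have type $L$. Upper bounds are understood under the promise that the query is non-floundering. The lower bounds in this section hold for definite programs with one input, under many-one reductions.

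A set is *effectively closed* if its complement is given by a recursively enumerable set of prefixes. By compactness, emptiness of such a set is semi-decidable.

**Lemma 6.1.**

1. *From $P$ and a non-floundering $Q_0$ one can compute an effectively closed set $F$ such that, for $\bar t\in\overline L$, the tree $GT_{\bar t}$ is infinite exactly when $\bar t\in F$.*
2. *For every uniformly effectively closed family $F_e\subseteq\mathcal T$, there is a definite program for which $p(t,s^e(0))$, with $t$ ground, has an infinite derivation exactly when $t\in F_e$.*

*Proof.* (1) Build $MT_{Q_0}$ in stages. At stage $n$, develop the top tree to depth $n$ and allow each subsidiary development $n$ steps. Call a top node *pending* if it has depth $n$ or its subsidiary development is unfinished. Put
$$F=\bigcap_n\ \bigcup_{N\text{ pending at stage }n}\mathit{Inst}(N).$$
The unions are finite and computable. By the description of $\mathit{Inst}(N)$ in the proof of Lemma 4.1, $F$ is effectively closed. If $GT_{\bar t}$ is finite, none of its nodes is pending at a late enough stage. If it is infinite, then following an infinite derivation leads to a pending node at every stage. Lemma 4.1 gives the claim.

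(2) There is a decidable relation $R$ such that $t\in F_e$ exactly when $R(e,n,t{\restriction}n)$ holds for all $n$. It says that no excluded prefix enumerated within $n$ steps is a prefix of $t{\restriction}n$. By the usual simulation of Turing machines (Tärnlund 1977), define a predicate $\mathit{ok}$ whose finite ground calls have finite trees and succeed exactly when $R$ holds. Add the clauses
$$
\begin{array}{l}
p(X,E)\leftarrow \mathit{loop}(X,E,0).\\
\mathit{loop}(X,E,N)\leftarrow \mathit{pre}(N,X,C),\ \mathit{ok}(E,N,C),\ \mathit{loop}(X,E,s(N)).\\
\mathit{pre}(0,X,\mathit{hole}).\\
\mathit{pre}(s(N),f(X_1,\ldots,X_k),f(C_1,\ldots,C_k))\leftarrow \mathit{pre}(N,X_1,C_1),\ldots,\mathit{pre}(N,X_k,C_k).
\end{array}
$$
Here $\mathit{hole}\notin\Sigma$, and the last clause is present for every $f\in\Sigma$. In iteration $n$, the call to $\mathit{pre}$ has a finite tree. It computes $t{\restriction}n$, or fails if this prefix contains a symbol outside $\Sigma$. The whole tree is therefore infinite exactly when every iteration is passed, that is, when $t\in F_e$. No cycles arise, so the occur check has no effect. ∎

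We shall use part (2) in the following way. Let the sets $Y_e\subseteq\{0,1\}^\omega$ be uniformly effectively closed, and let the maps $g_e$ be uniformly computable. The image $g_e(Y_e)$ is compact. It misses the terms with a given prefix exactly when an effectively closed subset of $Y_e$ is empty, which is semi-decidable. So the images are uniformly effectively closed, and
$$\{e:\ g_e(x)\in L\text{ for some }x\in Y_e\}\quad\text{reduces to non-termination for the type }L. \tag{2}$$

For deterministic types we need the splits of Niwiński and Walukiewicz (2003). The lemma below is a computable form of their gap theorem.

**Definition 6.1.** Take a deterministic automaton, and delete first the states with empty language and then the unreachable states. A *loop* is a nonempty sequence of transitions, each with a chosen argument leading to the next, that returns to its first state. A *split* consists of two loops that begin with the same transition and leave it by different arguments, such that their largest priorities are an even number $a$ and an odd number $b>a$.

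**Lemma 6.2.** *Let $L$ be accepted by such an automaton.*

1. *If there is a split, there is a computable map $g$ from trees $S\subseteq\mathbb N^*$ to terms such that $g(S)\in L$ exactly when $S$ has no infinite branch.*
2. *If there is no split, membership in $L$ is arithmetical.*

*Proof.* (1) Let the split be at the state $q$. Follow both loops once, and fill all other arguments with accepted rational terms. This gives a context $C[\cdot,\cdot]$ on which the run from $q$ reaches both holes in state $q$, with largest priorities $a$ and $b$ on the way. Fix a rational $s_q\in L(q)$. For $w\in\mathbb N^*$ and $n\in\mathbb N$, define
$$t_{w,n}=\begin{cases}C[t_{w,n+1},\,t_{wn,0}]&\text{if }wn\in S,\\ C[t_{w,n+1},\,s_q]&\text{otherwise.}\end{cases}$$
Obtain $g(S)$ by placing $t_{\varepsilon,0}$ in a similarly filled context that leads from the initial state to $q$. A path of the unique run violates the parity condition exactly when it passes through second holes infinitely often. Such paths correspond to the infinite branches of $S$.

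(2) The existence of a run on $t$ is a $\Pi^0_1$ condition, and the run $\rho$ is then computable from $t$. For a position $u$ of odd priority $b$, let $R_u$ be the set of positions $v$ below $u$ such that $\rho(v)=\rho(u)$ and no priority between $u$ and $v$ exceeds $b$. It suffices to show that $\rho$ is accepting exactly when all sets $R_u$ are finite.

A path that violates the parity condition repeats some state of odd priority $b$ infinitely often after its last priority above $b$. This gives an infinite $R_u$.

Conversely, suppose that $\rho$ is accepting and some $R_u$ is infinite. By König's lemma, there is an infinite path $\pi$ from $u$ each of whose positions has infinitely many members of $R_u$ below it. The priorities on $\pi$ are at most $b$, so the largest recurring one is an even number $a<b$. Thus $\pi$ itself contains finitely many members of $R_u$. Consequently, at infinitely many positions of $\pi$, a path to a member of $R_u$ branches off.

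Choose two such positions $w$ and $w'$, with $w'$ below $w$, that have the same state and largest priority $a$ between them. This segment is a loop. A second loop begins with the same transition at $w$, branches off to a member of $R_u$, and then repeats the transitions from $u$ to $w$. Its largest priority is $b$. The two loops form a split, a contradiction. ∎

**Theorem 6.3.** *Let $L$ be a nonempty regular type.*

1. *If $L$ is closed, $\mathrm{TERM}(L)$ is $\Sigma^0_1$-complete.*
2. *If $L$ is $F_\sigma$ but not closed, $\mathrm{TERM}(L)$ is $\Pi^0_2$-complete.*
3. *If $L$ is not $F_\sigma$, $\mathrm{TERM}(L)$ is $\Pi^1_1$-hard and belongs to $\Pi^1_2$.*
4. *If $L$ is not $F_\sigma$ and is given by a deterministic automaton, $\mathrm{TERM}(L)$ is $\Pi^1_2$-complete when there is a split and $\Pi^1_1$-complete when there is none.*

*Proof.* We use the standard complete sets and normal forms of recursion theory (Rogers 1967). Let $F$ be the set of Lemma 6.1(1).

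(1) By Theorem 5.2, the program terminates exactly when some stage in the construction of $MT_{Q_0}$ has no pending node. This is semi-decidable. For hardness, apply Lemma 6.1(2) with $F_e=\emptyset$ if machine $e$ halts and $F_e=\mathcal T$ otherwise.

(2) The finite top parts of the runs of a layered automaton present $\overline L$ as the union of a uniformly effectively closed sequence of sets $K_i$. Termination means that $K_i\cap F=\emptyset$ for every $i$, which is a $\Pi^0_2$ statement.

For hardness, use (F1) and (F3) to choose a rational term $t^*\notin L$ in the closure of $L$. For each $n$, compute a rational $t_n\in L$ with $t_n{\restriction}n=t^*{\restriction}n$. The map given by $g(0^\omega)=t^*$ and $g(0^n1y)=t_n$ is computable. Let $Y_e$ consist of $0^\omega$ and all sequences $0^n1y$ such that no new element enters the $e$-th recursively enumerable set after stage $n$. These sets are uniformly effectively closed. Some $x\in Y_e$ has $g(x)\in L$ exactly when the $e$-th set is finite. This is a $\Sigma^0_2$-complete property, and reduction (2) applies.

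(3) Non-termination says that there are a tuple in $F$ and runs on its components all of whose infinite paths satisfy the parity condition. This is a $\Sigma^1_2$ statement.

For hardness, take a computable sequence of trees $S_e\subseteq\mathbb N^*$ for which having an infinite branch is $\Sigma^1_1$-complete. Let $Y_e$ consist of the sequences $x$ such that $(n_1,\ldots,n_k)\in S_e$ whenever $0^{n_1}1\cdots0^{n_k}1$ is a prefix of $x$. Then $S_e$ has an infinite branch exactly when some $x\in Y_e$ has infinitely many $1$'s. Apply reduction (2) with the map of Lemma 5.1.

(4) Without a split, Lemma 6.2(2) makes $F\cap\overline L\ne\emptyset$ a $\Sigma^1_1$ statement, and part (3) gives hardness. Suppose there is a split. Every $\Sigma^1_2$ set of numbers has the form
$$\{e:\ S_{e,x}\text{ has no infinite branch for some }x\in\{0,1\}^\omega\},$$
where the tree $S_{e,x}$ is computable uniformly from $e$ and $x$. Apply reduction (2) with $Y_e=\{0,1\}^\omega$ and $g_e(x)=g(S_{e,x})$, where $g$ is the map of Lemma 6.2(1). Part (3) gives the upper bound. ∎

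**Example 6.1.** All cases occur. Bit streams form a closed type. The finite numerals form a countable type that omits its limit point $s(s(\cdots))$.

Streams of finite numerals are given by $\mathit{st}\to\mathit{cons}(\mathit{nat},\mathit{st})$, $\mathit{nat}\to0$ and $\mathit{nat}\to s(\mathit{nat})$, with priority $0$ for $\mathit{st}$ and $1$ for $\mathit{nat}$. There is no split. The type is homeomorphic to $\mathbb N^\omega$, which is not a countable union of compact sets, so it is not $F_\sigma$.

Finally, take states $q_a$ and $q_b$ of priorities $0$ and $1$, with transitions $q\to a(q_a,q_a)$ and $q\to b(q_b,q_b)$ from both. They accept the binary trees with finitely many $b$'s on each path, and there is a split at $q_a\to a(q_a,q_a)$. The hardness argument in (4) uses only the split, so this type is not $F_\sigma$ and its problem is $\Pi^1_2$-complete.

Theorem 6.3 shows that Theorem 5.2 covers all types for which such simplifications are possible. Finiteness of an effectively constructed tree is semi-decidable, so it cannot characterize termination for a non-closed type. Condition (ii) asks for an infinite path with only finitely many marked steps, namely those that bind an input variable to a compound term. In any tree with computable finite successor lists and decidable marks, the existence of such a path is $\Sigma^0_2$: some node has unmarked continuations of every length. No criterion of this form is therefore exact for a type that is not $F_\sigma$.

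A *predictor* is an algorithm that, given $P$, $Q_0$ and a number $r$, answers *terminating* or *non-terminating*. It is *convergent* on a class of programs and queries if, for each of them, its answer is correct for all sufficiently large $r$.

**Corollary 6.4.** *For the non-floundering queries of a nonempty regular type $L$, a convergent predictor exists if and only if $L$ is closed. None exists for moded queries over all finite ground terms, even for definite programs.*

*Proof.* For closed $L$, answer *terminating* exactly when stage $r$ has no pending node. Conversely, a convergent predictor makes termination a $\Sigma^0_2$ property. For non-closed $L$ this contradicts Theorem 6.3.

For the last statement, let $L$ be the finite numerals over $\Sigma=\{0,s\}$. The program of Lemma 6.1(2) terminates on every term that contains another symbol. So it terminates for the type $L$ exactly when it terminates for all finite ground inputs, and the same contradiction arises. ∎

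For the predictor of Shen et al. (2009), a small program answers their question directly.

**Example 6.2.** Their algorithm explores the symbolic tree and watches for $r\ge2$ goals on a derivation, each a loop goal of the preceding one, to which the same clause applies. It tests whether, between every two consecutive ones, an input variable is bound to a compound term containing a variable of the later selected subgoal. If so, it skips that clause at the last goal. Otherwise it predicts non-termination. Consider
$$
\begin{array}{ll}
P_3: & p(s(X),Y)\leftarrow p(X,s(s(Y))).\\
& p(0,Y)\leftarrow q(Y,0).\\
& q(s(Y),Z)\leftarrow q(Y,c(s(Y),Z)).
\end{array}
$$
The query $p(t,0)$ terminates for every finite ground $t$, since each recursion shortens its first argument.

On $p(I,0)$, the first $r$ goals pass the test, so the first clause is skipped at the $r$-th goal. The second clause then yields $q(s^{2r-2}(0),0)$. The third clause applies $2r-2\ge r$ times in succession. Each application produces a loop goal, because the new second argument contains both old arguments in order. No input variable is bound in these steps. The algorithm therefore predicts non-termination for every $r\ge2$.

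## 7 Inputs in Negative Subgoals

Definition 4.1 makes sense whenever all negative subgoals selected in the trees $GT_{\bar t}$ are ground there, even if they contain input variables in the symbolic tree. Let $\mathrm{TERM}^\neg(L)$ be the termination problem under this weaker promise. We use the theorem of Niwiński (1991) that all members of a countable regular type are rational.

**Theorem 7.1.** *Let $L$ be a nonempty regular type. Then $\mathrm{TERM}^\neg(L)$ is $\Sigma^0_1$-complete if $L$ is finite, $\Pi^0_2$-complete if $L$ is countably infinite, and $\Pi^1_1$-hard if $L$ is uncountable.*

*Proof.* For rational $\bar t$, the tree $GT_{\bar t}$ can be constructed effectively, so its finiteness is semi-decidable. By (F1), the rational members of $L$ can be enumerated. Niwiński's theorem now gives both upper bounds. The lower bounds of Theorem 6.3 remain valid, which settles the finite case.

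We next extend Lemma 6.1(2). Let $w_0,w_1,\ldots$ be a computable sequence of rational terms, given as finite graphs. If $w_n$ has $d$ distinct subterms, then each position $v$ of length $d$ has a partner $v'$ of smaller length with $w_n|_v=w_n|_{v'}$. A term $t$ equals $w_n$ exactly when $t{\restriction}d=w_n{\restriction}d$ and $t|_v=t|_{v'}$ for all these pairs. Indeed, the pairs $(t|_u,w_n|_u)$ with $|u|<d$ then form a bisimulation.

A definite predicate $\mathit{same}(N,X)$ can compute these finite data from $N$, check the prefix with $\mathit{pre}$, and check the equalities with the fact $\mathit{eq}(Z,Z)$. Its ground calls have finite trees, and it creates cycles only among input vertices. Insert $\neg\mathit{same}(N,X)$ before the recursive call of $\mathit{loop}$. The set of non-terminating inputs becomes $F_e\setminus\{w_0,w_1,\ldots\}$.

Let $L$ be countably infinite. If it is not closed, Theorem 6.3 gives hardness. Otherwise it contains an accumulation point $t^*$, which is rational. Then $L\setminus\{t^*\}$ is a non-closed type, and taking every $w_n=t^*$ transfers its lower bound to $\mathrm{TERM}^\neg(L)$.

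Let $L$ be uncountable. If it is not $F_\sigma$, Theorem 6.3 applies. Otherwise, by Lemma 5.1, it is a countable union of closed types, and one of them, $K$, is uncountable. Take a safety automaton for $K$ without empty states, and call a state *large* if its language is uncountable.

The language of a large state has two distinct condensation points. Hence, for some $n\ge1$, it has two distinct prefixes of depth $n$ with uncountably many extensions each. Each of these prefixes has a partial run with a large state at some position of length $n$. Keep that position as a hole, and fill the other positions of length $n$ with accepted rational terms. Thus every large state has two contexts, numbered $0$ and $1$, that differ in their prefixes and lead to large states.

Composing these contexts according to the bits of $x$ defines a computable injection $g:\{0,1\}^\omega\to K$. For a finite word $\sigma$, the term $g(\sigma0^\omega)$ is rational and its graph is computable from $\sigma$, because the states eventually repeat periodically. Let the $w_n$ enumerate these terms. By injectivity, $g(x)$ differs from every $w_n$ exactly when $x$ has infinitely many $1$'s. Take $F_e=g(Y_e)$, with $Y_e$ and $S_e$ as in the proof of Theorem 6.3(3). The program then has a non-terminating input in $L$ exactly when $S_e$ has an infinite branch. ∎

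For bit streams, allowing inputs in negative subgoals thus turns a semi-decidable problem into a $\Pi^1_1$-hard one.

## 8 Related Work

The closest work is Shen et al. (2009), which builds on the characterization for concrete queries by Shen et al. (2003). The forest, the symbolic tree and loop goals come from these papers. Voets and De Schreye (2009; 2011) use moded trees to prove non-termination, later with the help of types, and Payet and Mesnard (2006) infer classes of non-terminating queries. These methods give sufficient conditions over finite terms.

Types also occur in termination proofs by norms (Bruynooghe et al. 2007), and Bossi et al. (2001) characterize termination of well-typed programs by level mappings. Schneider-Kamp et al. (2009) admit infinite terms in a transformation to term rewriting that gives a sufficient termination condition. Theorem 4.3 differs from these results in being an exact criterion for every regular type of finite and infinite inputs, with no well-typedness requirement on the program.

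The link between parity conditions and mixed inductive and coinductive types is well known; see Hyvernat (2019) for its use in totality checking. The positional strategy in Lemma 4.2 is a standard device from the theory of tree automata. That fairness and countable choice can make termination $\Pi^1_1$-complete is classical (Apt and Plotkin 1986; Harel 1986), and our reductions use standard constructions of effectively closed sets (Cenzer and Remmel 1998).

The two topological dichotomies we rely on are also known. Cavallari et al. (2017) decide the second Borel level for regular tree languages and characterize it by weak automata. Niwiński and Walukiewicz (2003) prove the gap theorem for deterministic languages, and Murlak (2008) lists the corresponding patterns for all their Borel classes. Lemmas 5.1 and 6.2 supply the computable versions needed here. Our contributions are the characterization of infinite derivations, the classification of termination type by type, and the consequences for prediction.

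## 9 Conclusion and Future Work

We have extended the characterization of infinite SLDNF-derivations for non-floundering queries from finite inputs to all regular types of finite and infinite terms. The condition on chains disappears for closed types and reduces to a finite-chain condition for $F_\sigma$ types. Neither simplification is possible for any other type. Convergent prediction is possible exactly for closed types, and the convergence question of Shen et al. has a negative answer.

Several limitations remain. For nondeterministic types that are not $F_\sigma$, we have proved $\Pi^1_1$-hardness and membership in $\Pi^1_2$, but have not determined the exact complexity in every case. For inputs in negative subgoals, we have given a complexity classification but no counterpart of Theorem 4.3. We have not implemented the criterion. A natural next step is to replace the test on input bindings in the existing predictor by a test on the priorities between loop goals, and to evaluate it on stream programs.
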